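\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\lc}{lc}

\title{Uniqueness and False Maxima of the Likelihood for Weibull Accelerated Life Tests with Stress-Dependent Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We study Weibull accelerated life testing (ALT) models in which scale and shape both depend on temperature and voltage through link functions. The data arise from progressive hybrid censoring (PHC) or adaptive progressive hybrid censoring (APHC). We ask which links make the likelihood of a correctly specified model unimodal in large samples, and show that exactly one pair does: the log scale and the reciprocal shape must be linear in the stresses. For this pair, with $K$ stress levels and at least $m$ planned failures per level, the likelihood has a single stationary point with probability at least $1-CK/m$. For every other pair, and every design with five or more levels, there are true coefficients and a censoring plan under which a false local maximum is present with probability tending to one. For identity links on a heavily censored two-by-two factorial, this happens whenever the true shape is constant and both stresses affect the scale, and the false maximum reverses both effects. Identity and logarithmic links can also produce false maxima without any censoring.

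\section{Introduction and Background}\label{sec1}

An ALT experiment runs units at several raised stress levels and transfers the results to use conditions through a stress translation function (STF). With temperature and voltage as stresses, the Arrhenius and inverse power laws say that the logarithm of a life measure is linear in inverse temperature and log voltage. When the Weibull shape is constant, it makes no difference which life measure is meant. When the shape varies with stress, a link function has to be chosen for each parameter, and several choices are in use.

\citet{konar} take the scale and the shape themselves to be linear in the stresses, and collect data under the PHC scheme of \citet{kundu} or the APHC scheme of \citet{ng}. They remark, without proof, that maximizing the full likelihood over the six stress coefficients is sensitive to the starting value. For this reason they use maximum likelihood (ML) at each level separately, followed by least squares. Their remark leads to the question of this paper. Is this sensitivity a small-sample effect, or does it persist with unlimited data from the correct model? If it persists, is there an STF that avoids it?

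The earlier work bearing on this question is as follows. \citet{burridge} and \citet{pratt} showed that, with constant shape and linear log scale, the log-likelihood is concave after a change of parameters. \citet{glaser} fitted Weibull models in which both parameters depend on the test environment. \citet{meeter} planned tests with a log-linear shape, and \citet{burke} developed survival regression with covariates in both parameters. \citet{spady} noted that the heteroscedastic Gaussian likelihood lacks convexity and proposed a convex criterion in its place. For seemingly unrelated regressions and the Behrens--Fisher problem, \citet{drtonrich} and \citet{drton} proved that the probability of multimodality tends to zero under the model. \citet{sundberg} related multimodality in curved exponential families to lack of fit. In the other direction, \citet{jin} found local maxima of the population likelihood of Gaussian mixtures. We know of no result in either direction for censored life tests with stress-dependent shape, and of no characterization of the links.

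We call the STF \emph{quantile-linear} if the log scale and the reciprocal shape are linear in the stresses. This is the linear location-scale model of \citet{koenker} for log life. In it, every quantile obeys the Arrhenius and inverse power laws. Our contributions are the following.
\begin{enumerate}
\item For the quantile-linear STF, we bound the probability of a second stationary point in finite samples, uniformly over designs and removal plans with bounded $n/m$ (Theorem \ref{thm1}).
\item We prove that every other STF admits persistent false maxima, on every design with at least five levels and for every allocation of units (Theorem \ref{thm2}). Unimodality therefore characterizes the quantile-linear STF.
\item For identity and logarithmic links, we exhibit false maxima that reverse both stress effects (Theorem \ref{thm3}), and false maxima that need no censoring (Theorem \ref{thm4}).
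\end{enumerate}

Section \ref{sec2} describes the model. Section \ref{sec3} proves uniqueness, and Section \ref{sec4} constructs the false maxima. Section \ref{sec5} works out an example with moderate censoring, and Section \ref{sec6} concludes.

\section{The Weibull ALT Model}\label{sec2}

Let $z=(z^{(1)},z^{(2)})$ denote inverse temperature and log voltage, or any affine recoding of them. A lifetime at stress $z$ has survival function $\exp\{-(x/\lambda)^\alpha\}$. Put $\mu=\log\lambda$ and $\sigma=1/\alpha$. An STF is a relation
\begin{equation}\label{stf}
\mu(z)=A(a(z)),\qquad \sigma(z)=B(c(z)),
\end{equation}
where $a(z)=a_0+a_1z^{(1)}+a_2z^{(2)}$ and $c(z)=c_0+c_1z^{(1)}+c_2z^{(2)}$. The inverse links $A:I\to\R$ and $B:J\to(0,\infty)$ are $C^2$ bijections defined on open intervals, with nonvanishing derivatives. Three cases will recur:
\begin{itemize}
\item the \emph{identity STF} $\lambda=a(z)$, $\alpha=c(z)$ of \citet{konar}, with $A(x)=\log x$ and $B(w)=1/w$;
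\item the \emph{log-linear STF} of \citet{meeter}, with $A(x)=x$ and $B(w)=e^w$;
\item the \emph{quantile-linear STF}, with $A$ and $B$ affine.
\end{itemize}

The design consists of distinct levels $z_1,\dots,z_K$, not all on one line. The coefficient vector $\theta=(a,c)$ ranges over the open convex set $\Theta\subset\R^6$ on which all $a(z_k)\in I$ and all $c(z_k)\in J$. The model is correct throughout, and a star marks true values. Since $\theta\mapsto(a(z_k),c(z_k))_k$ is linear and injective, the map
\begin{equation}\label{proper}
\Theta\to(\R\times(0,\infty))^K,\qquad \theta\mapsto(\mu(z_k),\sigma(z_k))_k,
\end{equation}
is injective, and preimages of compact sets are compact.

\subsection{Statistical Framework of PHC and APHC}

The levels are tested independently. We describe one level and omit its index. The test starts with $n$ units and a plan $(R_1,\dots,R_m)$ satisfying $m+\sum R_i=n$. At the $i$th failure, $R_i$ randomly chosen survivors are withdrawn. Under PHC the test ends at the $m$th failure or at a threshold time $T$, whichever is earlier. Under APHC it runs to the $m$th failure, and withdrawals that would fall after $T$ are postponed to the end. Taking $T=\infty$ gives ordinary progressive Type-II censoring. In every case, a running test with $i$ failures so far has at least $m-i$ units at risk.

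\subsection{The Likelihood on the Hazard Scale}

Measure time by the true cumulative hazard $u=(x/\lambda^*)^{\alpha^*}$. The latent lifetimes $Z_1,\dots,Z_n$ are then standard exponential, and the threshold becomes $\tau=(T/\lambda^*)^{\alpha^*}$. Let $U_l\le Z_l$ be the time at which unit $l$ leaves the test. Let $Y(u)=\#\{l:U_l\ge u\}$, let $N(u)$ count the observed failures, and put $d=N(\infty)$. Both schemes are independent censoring schemes, so $\widetilde N(u)=N(u)-\int_0^uY$ is a martingale \citep[Chapters II--III]{andersen}. For deterministic $f$,
\begin{equation}\label{iso}
\E\Big(\int f\,d\widetilde N\Big)^2=\E\int f^2Y\,du\le n\int f(u)^2e^{-u}\,du .
\end{equation}

A candidate $(\mu,\sigma)$ has cumulative hazard $e^bu^t$, where
\[
t=\sigma^*/\sigma,\qquad b=(\mu^*-\mu)/\sigma .
\]
Write $\eta=(t,b)$, so that the truth is $\eta_0=(1,0)$. The log hazard ratio is $r(u)=\log t+b+(t-1)\log u$. With $\phi(x)=e^x-1-x$, the log-likelihood at the truth minus that at the candidate is
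\begin{align}
\Lambda(\eta)&=-d\log t-db-(t-1)\int\log u\,dN+\sum_{l=1}^n(e^bU_l^t-U_l)\label{lam1}\\
&=\int\phi(r(u))Y(u)\,du-\int r\,d\widetilde N.\label{lam2}
\end{align}
If $\ell$ is the full log-likelihood, then $\ell(\theta^*)-\ell(\theta)=\sum_k\Lambda_k(\eta_k)$. From \eqref{lam1}, for $v\in\R^2$,
\begin{equation}\label{hess}
v^{\top}\nabla^2\Lambda(\eta)v=\frac{d\,v_1^2}{t^2}+\sum_l\omega_l(v_1\log U_l+v_2)^2,\qquad \omega_l=e^bU_l^t .
\end{equation}
Thus each $\Lambda_k$ is convex in $\eta_k$, which is the observation of \citet{burridge} and \citet{pratt}. When $K=3$ the $\eta_k$ vary freely, so every STF has at most one stationary point if each level has a failure. For $K\ge4$ the STF imposes nonlinear constraints on the $\eta_k$, and this reasoning no longer applies.

\section{ML Estimation Under the Quantile-Linear STF}\label{sec3}

Fix $\kappa\ge1$ and assume that, at each level,
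\begin{equation}\label{ass}
n_k\le\kappa m_k,\qquad\text{and under PHC also}\quad \tau_k\ge1/\kappa .
\end{equation}
The plans are otherwise arbitrary and may differ between levels. In this section $C$, $\gamma$ and $\gamma'$ are positive constants depending only on $\kappa$.

\begin{lemma}\label{lem1}
At a level satisfying \eqref{ass}, the quantity $S=|\nabla\Lambda(\eta_0)|$ has $\E S^2\le3\kappa m$. With probability at least $1-C/m$, we have $d\ge\gamma m$, and the eigenvalues of $\nabla^2\Lambda(\eta)$ lie in $[\gamma m,Cm]$ for all $|\eta-\eta_0|\le1/2$.
\end{lemma}

\begin{proof}
By \eqref{lam2}, $\nabla\Lambda(\eta_0)=-\int(1+\log u,\,1)\,d\widetilde N$. The first claim follows from \eqref{iso}, since $\int(1+\log u)^2e^{-u}du<2$.

Put $u_0=1/(4\kappa)$. By Chebyshev's inequality, the following three events hold together with probability at least $1-C/m$:
\[
\#\{l:Z_l\le u_0\}<m/2,\qquad |\widetilde N(u_0)|\le mu_0/4,\qquad \sum_l(1+Z_l^2)\le4n .
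\]
On the first event the test is still running at $u_0$, and $Y\ge m/2$ on $[0,u_0]$. The second then gives $d\ge N(u_0)\ge mu_0/4$.

For $|\eta-\eta_0|\le1/2$ we have $\omega_l(1+\log^2U_l)\le C(1+Z_l^2)$. This gives the upper eigenvalue bound, and also $\sum\omega_l\log^2U_l\le Cm$. Moreover $\sum\omega_l\ge\frac m2e^{-1/2}u_0^{3/2}$. If $H$ denotes the quadratic form \eqref{hess}, then $mv_1^2\le CH$, and
\[
v_2^2\sum_l\omega_l\le2\sum_l\omega_l(v_1\log U_l+v_2)^2+2v_1^2\sum_l\omega_l\log^2U_l\le CH .
\]
Hence $m|v|^2\le CH$.
\end{proof}

\begin{theorem}\label{thm1}
Assume the quantile-linear STF and \eqref{ass}. With probability at least $1-CK/\min_km_k$, the log-likelihood has exactly one stationary point in $\Theta$, and that point is its global maximum.
\end{theorem}

\begin{proof}
We combine local convexity with a lower bound on the derivative directed away from the truth. This is a standard route for nonconvex estimation problems; see \citet{mei}. We may take $\mu=a(z)$ and $\sigma=c(z)$, and we work on the events of Lemma \ref{lem1}.

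\emph{Local convexity.} At one level, put $x=(\mu-\mu^*)/\sigma^*$ and $s=\sigma/\sigma^*$, so that $\eta=(1/s,-x/s)$. This change of variables has an invertible Jacobian at $(0,1)$. Write $\rho=|\eta-\eta_0|$. For $\rho\le1/2$ we have $|\nabla\Lambda(\eta)|\le S+Cm\rho$. By the chain rule, near $(0,1)$ the Hessian of $\Lambda$ in $(x,s)$ has smallest eigenvalue at least $m/C-C(S+m\rho)$.

We can therefore choose a disc $\mathcal B$ about $(0,1)$ and a number $\rho_0\in(0,1/2]$, depending only on $\kappa$, with two properties. First, $\rho<\rho_0$ implies $(x,s)\in\mathcal B$. Second, the Hessian in $(x,s)$ is positive definite on $\mathcal B$ whenever
\begin{equation}\label{small}
S\le\gamma m\rho_0/4 .
\end{equation}
By Markov's inequality, \eqref{small} fails with probability at most $C/m$. Assume it at all levels. The set of $\theta$ with every $(x_k,s_k)\in\mathcal B$ is convex, and $\ell$ is strictly concave on it. It contains at most one stationary point.

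\emph{The outward derivative.} Integrate \eqref{hess} along the segment from $\eta_0$ to $\eta$. Lemma \ref{lem1} bounds $(\nabla\Lambda(\eta)-\nabla\Lambda(\eta_0))\cdot(\eta-\eta_0)$ below by $\gamma m\rho\min(\rho,1/2)$. The first term of \eqref{hess} bounds it below by $d(t-1)^2/t$. Averaging the two bounds,
\begin{equation}\label{rad}
\nabla\Lambda(\eta)\cdot(\eta-\eta_0)\ge\frac{\gamma m}2\rho\min(\rho,\tfrac12)+\frac{d(t-1)^2}{2t}-S\rho .
\end{equation}
Now move $\theta$ with velocity $\theta-\theta^*$. Then $(\mu,\sigma)$ has velocity $(\mu-\mu^*,\sigma-\sigma^*)$, so $\dot t=t(t-1)$ and $\dot b=tb$. That is,
\begin{equation}\label{proj}
\dot\eta=t(\eta-\eta_0).
\end{equation}
Hence $\dot\Lambda$ is $t$ times the left side of \eqref{rad}. If $\rho\ge\rho_0$, then \eqref{small} gives
\[
\dot\Lambda\ge\frac{\gamma m\rho_0^2}4\,t+\frac d2(t-1)^2\ge\gamma'm,
\]
because either $t\ge1/2$ or $(t-1)^2\ge1/4$. If $\rho<\rho_0$, then $t\le3/2$ and
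\[
\dot\Lambda\ge t\big(\tfrac12\gamma m\rho^2-S\rho\big)\ge-S^2/(\gamma m).
\]

At a stationary point, $\sum_k\dot\Lambda_k=0$. If some $\rho_k\ge\rho_0$ there, then
\[
\sum_k\frac{S_k^2}{\gamma m_k}\ge\gamma'\min_km_k .
\]
The left side has expectation at most $3\kappa K/\gamma$, so this event has probability at most $CK/\min_km_k$. Outside it, all stationary points lie in the region of strict concavity, and there is at most one.

\emph{Existence.} By \eqref{small} and \eqref{rad}, $\Lambda\to\infty$ as $\rho\to\infty$. By \eqref{lam1}, $\Lambda\to\infty$ as $t\to0$ with $\rho$ bounded. So each $\Lambda_k$ is bounded below and has compact sublevel sets. By \eqref{proper}, $\ell$ attains its maximum in the open set $\Theta$.
\end{proof}

\begin{remark}
The key identity \eqref{proj} holds because $(\mu,\sigma)\mapsto(1/\sigma,\mu/\sigma)$ is a projective map, which sends lines to lines. The proof is unchanged for any number of stress variables.
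\end{remark}

\section{False Maxima Under All Other STFs}\label{sec4}

\subsection{The Limiting Likelihood}

From now on the design is fixed, $n_+=\sum n_k\to\infty$, and $n_k/n_+\to\pi_k>0$. We call $(\pi_k)$ the allocation. A level has \emph{profile} $y$ if $Y(u)/n\to y(u)$ in probability for almost every $u$, and $p=\int y>0$. We may take $y$ nonincreasing with $y(u)\le e^{-u}$. Define
\[
D(t,b)=\int\phi(r(u))y(u)\,du,\qquad \cD(\theta)=\sum_k\pi_kD_k(t_k,b_k).
\]
Let $M$ and $V>0$ be the mean and variance of $1+\log u$ under the density $y/p$. Differentiating under the integral gives
\begin{equation}\label{quad}
D(t,b)=\frac p2\big\{(b+M(t-1))^2+V(t-1)^2\big\}+o(|\eta-\eta_0|^2).
\end{equation}

We say that the likelihood has a \emph{false maximum} in a compact set $\cC\subset\Theta\setminus\{\theta^*\}$ if there is a $\delta>0$ such that, with probability tending to one, $\ell$ has a local maximum in $\cC$ and $\max_\cC\ell\le\ell(\theta^*)-\delta n_+$.

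A \emph{trap} for a continuous function $F$ is a compact set $\cC$ with $\min_\cC F<\min_{\partial\cC}F$. A trap contains a local minimum of $F$, and it remains a trap under uniformly small perturbations of $F$. We shall use the following criterion.
\begin{quote}
(T) Let $O$ be open. If $\{F\le f_0\}\cap\overline O$ is compact, does not meet $\partial O$, and contains a point with $F<f_0$, then it is a trap.
\end{quote}
Indeed, $F=f_0$ on the boundary of this set.

\begin{lemma}\label{lem2}
If every level has a profile, then $(\ell(\theta^*)-\ell(\theta))/n_+\to\cD(\theta)$ in probability, uniformly on compact sets. If $\cD$ has a trap $\cC$ not containing $\theta^*$, the likelihood has a false maximum in $\cC$.
\end{lemma}

\begin{proof}
The last term of \eqref{lam2} is a combination, with locally bounded coefficients, of $\int d\widetilde N$ and $\int\log u\,d\widetilde N$. Both are $O_p(\sqrt n)$ by \eqref{iso}. On a compact set of $\eta$, we have $\phi(r(u))\le G(u)=C(u^{\delta-1}+u^{1/\delta})$ for some $C$ and some $\delta\in(0,1)$. Also $\E|Y(u)/n-y(u)|$ tends to zero and is at most $2e^{-u}$. Dominated convergence gives $\E\int G\,|Y/n-y|\to0$, which proves the first claim.

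The function $D_k$ vanishes only at $\eta_0$, so $\min_\cC\cD>0$. The second claim follows from the stability of traps.
\end{proof}

For an integer $R\ge0$, an \emph{$(R,p)$-plan} has $R_1=\dots=R_{m-1}=R$ and $m/n\to p\in(0,1/(R+1))$. The case $R=0$ is Type-II censoring. When $T=\infty$, the $i$th failure time is
\[
\sum_{j\le i}\frac{E_j}{n-(j-1)(R+1)},
\]
with independent standard exponentials $E_j$ \citep{bala}. By Chebyshev's inequality, the profile is
\[
y(u)=e^{-(R+1)u}\mathbf 1\{u<\varepsilon\},\qquad \varepsilon=-\frac{\log(1-(R+1)p)}{R+1},
\]
and the last failure time tends to $\varepsilon$. If $\varepsilon<\tau$, the threshold is reached with probability tending to zero, so PHC and APHC have this same profile. Note that $\varepsilon\sim p$ as $p\to0$.

Put $L=\log(1/\varepsilon)$ and
\begin{equation}\label{beta}
\beta=b-(t-1)L=\frac{L(\sigma-\sigma^*)-(\mu-\mu^*)}{\sigma}.
\end{equation}
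Substituting $u=\varepsilon v$ gives $r=\log t+\beta+(t-1)\log v$, and direct integration gives $\int_0^1\phi(r)\,dv=\phi(\beta)+\phi(\log t)$. Therefore
\begin{equation}\label{sand}
(1-(R+1)p)\{\phi(\beta)+\phi(\log t)\}\le D(t,b)/\varepsilon\le\phi(\beta)+\phi(\log t).
\end{equation}
By \eqref{proper}, $\cD$ has compact sublevel sets for such plans.

\subsection{General Designs}

\begin{theorem}\label{thm2}
Suppose that $A$ and $B$ are not both affine. Suppose that the design contains three collinear levels or the four vertices of a convex quadrilateral, as it always does when $K\ge5$. Fix any allocation, any $R$ and any $T>0$. For every sufficiently small $p$ there is a $\theta^*$ such that, with $(R,p)$-plans at all levels, the likelihood has a false maximum under both PHC and APHC.
\end{theorem}

\begin{proof}
The assertion about $K\ge5$ is Klein's observation that five points in the plane, no three of them collinear, include a convex quadrilateral \citep{erdos}.

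\emph{A contrast.} We first find numbers $v_k$ with two properties: $\sum v_k\xi(z_k)=0$ for every affine $\xi$, and the quadratic form $q(e)=\sum v_k(e\cdot z_k)^2$ on $\R^2$ is nonzero but vanishes on a line $\mathcal L$ through the origin.

If $z_2=sz_1+(1-s)z_3$ with $0<s<1$, take $(v_1,v_2,v_3)=(s,-1,1-s)$ and all other $v_k=0$. Then $q(e)=s(1-s)(e\cdot(z_1-z_3))^2$. If the diagonals of a quadrilateral meet at $sz_1+(1-s)z_3=s'z_2+(1-s')z_4$, take $(v_1,\dots,v_4)=(s,-s',1-s,s'-1)$. Then
\[
q(e)=s(1-s)(e\cdot(z_1-z_3))^2-s'(1-s')(e\cdot(z_2-z_4))^2,
\]
which is indefinite. In both cases $\sum v_k\xi(z_k)^2=q(\nabla\xi)$ for affine $\xi$.

\emph{A quartic with a trap.} Choose $e$ with $q(e)\ne0$, and put $\xi_*(z)=\Gamma\,e\cdot z$ with $\Gamma>0$. Write $\|f\|^2=\sum\pi_kf(z_k)^2$. On the six-dimensional space of pairs of affine functions, define
\[
F(\xi,\zeta)=\|\xi-\xi_*\|^2+\big\|\zeta-\tfrac12(\xi^2-\xi_*^2)\big\|^2 .
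\]
Its sublevel sets are compact. Let $O$ be the set on which $\nabla\xi$ lies strictly on the same side of $\mathcal L$ as $-e$. The point $(-\xi_*,0)\in O$ has $F=4\Gamma^2\|e\cdot z\|^2$. On $\partial O$ we have $q(\nabla\xi)=0$, and so
\[
\sum_kv_k\big\{\zeta-\tfrac12(\xi^2-\xi_*^2)\big\}(z_k)=\tfrac12\Gamma^2q(e).
\]
By the Cauchy--Schwarz inequality, $F\ge\Gamma^4q(e)^2/(4\sum v_k^2/\pi_k)$ on $\partial O$. Fix $\Gamma$ so large that this exceeds $F(-\xi_*,0)$. By (T), $F$ has a trap $\cC\subset O$, and $(\xi_*,0)\notin\cC$.

\emph{Reduction to the quartic.} Put $h=1/L$. In each of two cases we give an affine bijection from $(\xi,\zeta)$ to $(a,c)$, and take $\theta^*$ to be the image of $(\xi_*,0)$. All expansions are as $h\to0$, uniformly on $\cC$ and over the levels.

\emph{Case 1: $A$ is not affine.} Choose $\bar x\in I$ with $A''(\bar x)\ne0$, and any $\bar w\in J$. Evaluate all derivatives at these points, and put $g=A'/A''$. Set
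\[
a=\bar x+hg\xi,\qquad c=\bar w+\frac{A'g}{B'}\{h^2(\xi-\xi_*)+h^3\zeta\}.
\]
Taylor's theorem gives
\begin{align*}
\mu-\mu^*&=A'g\{h(\xi-\xi_*)+\tfrac12h^2(\xi^2-\xi_*^2)\}+o(h^2),\\
\sigma-\sigma^*&=A'g\{h^2(\xi-\xi_*)+h^3\zeta\}+O(h^4).
\end{align*}
Put $s_h=A'gh^2/B(\bar w)$.

\emph{Case 2: $A$ is affine and $B$ is not.} Now $I=\R$. Choose $\bar w$ with $B''(\bar w)\ne0$, put $g=B'/B''$, and fix any affine $a^*$. Set
\[
c=\bar w+hg\xi,\qquad a=a^*+\frac{B'g}{A'}(\xi-\xi_*+h\zeta).
\]
Then
\begin{align*}
\mu-\mu^*&=B'g(\xi-\xi_*+h\zeta),\\
\sigma-\sigma^*&=B'g\{h(\xi-\xi_*)+\tfrac12h^2(\xi^2-\xi_*^2)\}+o(h^2).
\end{align*}
Put $s_h=B'gh/B(\bar w)$.

In both cases the leading terms cancel in \eqref{beta}, leaving
\[
t-1=-s_h(\xi-\xi_*)+o(s_h),\qquad \beta=\pm s_h\big\{\zeta-\tfrac12(\xi^2-\xi_*^2)\big\}+o(s_h).
\]
By \eqref{sand}, $2\cD/(\varepsilon s_h^2)\to F$ uniformly on $\cC$. So for small $p$ the image of $\cC$ lies in $\Theta$ and is a trap for $\cD$ that excludes $\theta^*$. The true Weibull parameters stay in a compact set as $p\to0$, so eventually $\varepsilon<\min_k\tau_k$. Lemma \ref{lem2} completes the proof.
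\end{proof}

\begin{corollary}\label{cor}
Fix a design with $K\ge5$, an allocation and a threshold, and use either PHC or APHC. The following are equivalent.
\begin{enumerate}
\item[(a)] The STF is quantile-linear.
\item[(b)] For every $\theta^*$ and all plans with bounded $n_k/m_k$, the probability that $\ell$ has exactly one stationary point tends to one.
\item[(c)] For every $\theta^*$ and all such plans, the probability that every local maximum of $\ell$ is global tends to one.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm1} shows that (a) implies (b) and (c). If (a) fails, Theorem \ref{thm2} contradicts (c). In that example, a small ball about $\theta^*$ is a second trap for $\cD$, disjoint from the first. Hence (b) fails too.
\end{proof}

\subsection{The Two-by-Two Factorial Design}

In Theorem \ref{thm2} the true coefficients were chosen to suit $p$. On a factorial design they can be fixed in advance. Code the four levels as $(\pm1,\pm1)$, and denote the interaction of a function $f$ by
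\[
\Delta f=f(1,1)+f(-1,-1)-f(1,-1)-f(-1,1).
\]

\begin{theorem}\label{thm3}
Fix $\theta^*$, the allocation, $R$ and $T$, and use $(R,p)$-plans at all four levels. For all sufficiently small $p$, the following hold under PHC and APHC.
\begin{enumerate}
\item[(i)] If the true shape is constant and $\Delta\mu^*\ne0$, there is a false maximum with $a_1a_1^*<0$ and $a_2a_2^*<0$. Its log-likelihood falls short of $\ell(\theta^*)$ by $O(1/\log^2p)$ per failure.
\item[(ii)] If $A$ is affine and $\Delta\sigma^*\ne0$, there is a false maximum with $c_1c_1^*<0$ and $c_2c_2^*<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Delta f=0$ if $f$ is affine or depends on only one coordinate. For any $f$, the function $f(-z)-f(z)$ agrees with a linear function on the four levels. By \eqref{beta},
\begin{equation}\label{inter}
\Delta(\sigma\beta)=L(\Delta\sigma-\Delta\sigma^*)-(\Delta\mu-\Delta\mu^*).
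\end{equation}

(i) The hypothesis implies $a_1^*a_2^*\ne0$. Let $O=\{a_1a_1^*<0,\ a_2a_2^*<0\}$. Take $a(z)=a^*(-z)$, so that $f=\mu-\mu^*$ is linear on the design, and take $c=c^*+f/(LB'(c^*))$. Then $\sigma-\sigma^*=f/L+O(L^{-2})$, so $t-1$ and $\beta$ are $O(1/L)$. By \eqref{sand}, this point of $O$ has $\cD<C_0\varepsilon/L^2$ for a constant $C_0$.

Now consider any $\theta$ with $\cD\le C_0\varepsilon/L^2$. By \eqref{sand}, $t-1$ and $\beta$ are $O(1/L)$ at every level, and hence so is $c-c^*$. The linear term in the expansion of $B(c)$ has no interaction, so $\Delta\sigma=O(L^{-2})$. Since $\Delta\sigma^*=0$, \eqref{inter} gives $\Delta\mu=\Delta\mu^*+O(1/L)$. For large $L$ this is nonzero, so $a_1a_2\ne0$ and $\theta\notin\partial O$. Apply (T) and Lemma \ref{lem2}. The bound on the deficit holds because $\cD\le C_0\varepsilon/L^2$ on the trap and there are $(p+o(1))n_+$ failures.

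(ii) Let $O=\{c_1c_1^*<0,\ c_2c_2^*<0\}$. Take $c(z)=c^*(-z)$, so that $f=\sigma-\sigma^*$ is linear on the design, and take $\mu=\mu^*+Lf$. Then $\beta=0$ and $t$ does not depend on $L$, so $\cD<C_0\varepsilon$ at this point. Wherever $\cD\le C_0\varepsilon$, both $\sigma$ and $\beta$ are bounded uniformly in large $L$. Since $\Delta\mu=\Delta\mu^*=0$, \eqref{inter} gives $\Delta\sigma=\Delta\sigma^*+O(1/L)\ne0$. Thus $c_1c_2\ne0$, and we conclude as before.
\end{proof}

\begin{remark}
For the identity STF,
\[
\lambda(1,1)\lambda(-1,-1)-\lambda(1,-1)\lambda(-1,1)=-4a_1a_2 .
\]
So (i) applies whenever the true shape is constant and both stresses affect the scale. If heat and voltage both shorten the characteristic life, the false maximum reports that both lengthen it. For the log-linear STF, $\Delta\sigma=4e^{c_0}\sinh c_1\sinh c_2$. So (ii) applies whenever both stresses affect the shape.
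\end{remark}

\subsection{Light Censoring and Complete Samples}

For identity and logarithmic links, heavy censoring is not needed. We take $T=\infty$, so that the profile depends on the plan alone.

\begin{theorem}\label{thm4}
Let $A$ be arbitrary, and suppose that $B^{-1}(\sigma)$ is unbounded as $\sigma\downarrow0$. Let all levels have a common profile $y$ with $M\ne0$. Then there are a four-level design, an allocation and a $\theta^*$ for which the likelihood has a false maximum.
\end{theorem}

\begin{proof}
By changing the signs of $a$ and $c$, we may assume that $A$ and $B$ are decreasing. Then $J$ is unbounded above and $B(w)\to0$ as $w\to\infty$, so $\inf|B'|=0$. Fix $\bar x\in I$. By choosing $\bar w\in J$ we can make $\Gamma=A'(\bar x)/B'(\bar w)$ arbitrarily large.

Consider a level whose true link values $(a^*(z),c^*(z))$ tend to $\vartheta_0=(\bar x,\bar w)$ as $h\to0$, and displace them by $hv$ with $v=(v^x,v^w)$. By \eqref{quad}, locally uniformly in $v$,
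\begin{equation}\label{anchor}
\frac{D}{h^2}\to\frac{pA'(\bar x)^2}{2B(\bar w)^2}\,Q_\Gamma(v),\qquad
Q_\Gamma(v)=\Big(v^x+\frac{Mv^w}\Gamma\Big)^2+V\Big(\frac{v^w}\Gamma\Big)^2 .
\end{equation}

\emph{A trap in two variables.} Choose $\chi>0$ so small that $x^\circ=\bar x+M\chi\in I$. Note that $x^\circ\ne\bar x$. Let $D_\Gamma(x,w)$ be the value of $D$ at link values $(x,w)$ when the true link values are $\vartheta_1=(\bar x,\chi\Gamma)$. Here $b=(A(\bar x)-A(x))/B(w)$, and $t=B(\chi\Gamma)/B(w)\to0$ as $\Gamma\to\infty$. We have
\[
D(t,b)=e^b\int_0^\infty y(v^{1/t})\,dv-p(1+\log t+b)-(t-1)\int y(u)\log u\,du .
\]
The first integral tends to $y(0+)>0$ by dominated convergence. Hence, after subtracting a constant that depends on $\Gamma$, the function $D_\Gamma$ converges locally uniformly to
\[
P(x,w)=y(0+)e^b-pb+p\log B(w).
\]
Also $Q_\Gamma((x,w)-\vartheta_1)\to(x-x^\circ)^2+V\chi^2$ locally uniformly.

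Put $\nu=A(\bar x)-A(x^\circ)\ne0$ and $\alpha=1/B(w)$. Then
\[
P(x^\circ,w)=y(0+)e^{\alpha\nu}-p\alpha\nu-p\log\alpha ,
\]
which tends to infinity as $\alpha\to0$ and as $\alpha\to\infty$. So there are $w_1<w^\circ<w_2$ and $\delta>0$ such that $P(x,w_i)>P(x^\circ,w^\circ)$ for $i=1,2$ and $|x-x^\circ|\le\delta$. For a large constant $W$, the rectangle
\[
\mathcal R=[x^\circ-\delta,x^\circ+\delta]\times[w_1,w_2]
\]
is then a trap for $W(x-x^\circ)^2+P$. Fix $\Gamma$ so large that $\vartheta_1\notin\mathcal R$ and $\mathcal R$ is a trap for
\[
H(\vartheta)=WQ_\Gamma(\vartheta-\vartheta_1)+D_\Gamma(\vartheta).
\]

\emph{The design.} Take $z_1=(0,0)$, $z_2=(h,0)$, $z_3=(0,h)$ and $z_4=(\frac12,\frac12)$. Let the true link values be
\[
\vartheta_0+(z^{(1)}+z^{(2)})(\vartheta_1-\vartheta_0).
\]
Parametrize $\theta$ by the displacements $hv_1,hv_2,hv_3$ of the link values at the first three levels. The displacement at $z_4$ is then $v+hv_1$, where $v=(v_2+v_3)/2-v_1$. Choose the allocation with
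\[
\frac{\pi_k}{\pi_4}=\frac{3WB(\bar w)^2}{pA'(\bar x)^2h^2},\qquad k=1,2,3 .
\]
By \eqref{anchor}, as $h\to0$ we have, locally uniformly,
\[
\frac{\cD}{\pi_4}\to\frac{3W}2\sum_{k=1}^3Q_\Gamma(v_k)+D_\Gamma(\vartheta_1+v)
=H(\vartheta_1+v)+\frac{3W}2\{Q_\Gamma(v')+Q_\Gamma(v'')\}.
\]
Here $v'=(v_2-v_3)/\sqrt2$ and $v''=(v_1+v_2+v_3)/\sqrt3$. The equality holds because $(\sqrt{2/3}\,v,v',v'')$ is an orthogonal transform of $(v_1,v_2,v_3)$.

Since $Q_\Gamma$ is positive definite, the set on which $\vartheta_1+v\in\mathcal R$ and $(v',v'')$ lies in a large ball is a trap for the limit. It excludes the truth, where $v=0$. For small $h$ it is a trap for $\cD$, and Lemma \ref{lem2} applies.
\end{proof}

\begin{remark}
The hypothesis on $B$ holds for the identity and log-linear STFs. The homogeneous plan $R_1=\dots=R_m=R$ has $y(u)=e^{-(R+1)u}$ and $M=1-\gamma_E-\log(R+1)$, where $\gamma_E$ is Euler's constant. This is nonzero for every integer $R\ge0$. In particular, Theorem \ref{thm4} covers complete samples. The designs that it produces are very unbalanced.
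\end{remark}

\section{An Illustration}\label{sec5}

The following example has a balanced design and an ordinary failure fraction, at the cost of a small shape parameter.

\begin{proposition}
Take the identity STF on the levels $(\pm1,\pm1)$, with equal allocation, any $T$, and $(0,p)$-plans with $p\le1/4$. Let the true shape be a constant $\alpha^*$, and let
\[
\lambda^*(z)=1-\tfrac12(z^{(1)}+z^{(2)})\tanh s_0 .
\]
If $s_0$ is large enough, then for all sufficiently small $\alpha^*$ there is a false maximum with $a_1,a_2>0$. For $p\le0.05$ one may take $s_0=2$, so that the true scale varies by a factor $e^4\approx55$ over the design.
\end{proposition}

\begin{proof}
As $\alpha^*\to0$ we have $\tau_k\to1>\varepsilon$ for finite $T$, so the threshold plays no role. Write $\alpha=\alpha^*(1+\alpha^*\zeta)$ with $\zeta$ affine, and $\delta=\log(\lambda^*/\lambda)$. Regard $\zeta$ and $\delta$ as vectors in $\R^4$. Let $\Pi$ be the orthogonal projection onto affine functions, and put $\varrho=M^2/(M^2+V)$. By \eqref{quad}, $8\cD/(p\alpha^{*2})$ converges locally uniformly to
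\[
F=|\delta+M\zeta|^2+V|\zeta|^2=|\delta|^2-\varrho|\Pi\delta|^2+(M^2+V)\Big|\zeta+\frac{M\,\Pi\delta}{M^2+V}\Big|^2 .
\]

The positive affine $\lambda$ are parametrized by $a_0>0$ and $s,s'\in\R$ through
\[
a_1+a_2=-a_0\tanh s,\qquad a_1-a_2=-a_0\tanh s' .
\]
The mean $\bar\delta$ of $\delta$ can replace $a_0$ as a coordinate. With $\lc=\log\cosh$, the interaction component of $\delta$ has length $|\lc s_0-\lc s+\lc s'|$, and $|\Pi\delta|^2=2(s-s_0)^2+2s'^2+4\bar\delta^2$. Thus $F$ is the sum of
\[
f(s,s')=(\lc s_0-\lc s+\lc s')^2+2(1-\varrho)\{(s-s_0)^2+s'^2\}
\]
and a positive definite form in the four remaining coordinates, namely $\bar\delta$ and $\zeta+M\Pi\delta/(M^2+V)$.

For $|s|\le s_0$ we have $f(s,s')\ge f(s,0)+2(1-\varrho)s'^2$. Further,
\begin{equation}\label{der}
\frac12\frac d{dv}f(-v,0)=2(1-\varrho)(v+s_0)-(\lc s_0-\lc v)\tanh v,
\end{equation}
which is positive at $v=s_0$. Suppose that it is negative at some $v_1\in(0,s_0)$. Then the minimum of $f(s,0)$ on $[-s_0,-v_1]$ is below both endpoint values. Apply (T) with $O=\{-s_0<s<-v_1\}$ and $f_0$ slightly above this minimum. We obtain a trap on which $|s'|<-s$, and hence $a_1,a_2>0$. Lemma \ref{lem2} then gives the false maximum.

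It remains to find $v_1$. Under $y/p$, the variable $u/\varepsilon$ has a decreasing density on $(0,1)$ that is at most $e^\varepsilon=1/(1-p)$. Therefore $M\le-L$ and $V\le e^\varepsilon\int_0^1(1+\log v)^2dv=1/(1-p)$.

For $p\le1/4$ we have $L^2>1.5>V$, so $\varrho>1/2$. Choose $v_1$ with $\tanh v_1>2(1-\varrho)$. Since $\lc s_0=s_0+O(1)$, \eqref{der} is negative at $v_1$ for large $s_0$. For $p\le0.05$ we have $L^2>8.8$ and $V<1.06$, so $\varrho>0.89$. With $s_0=2$ and $v_1=0.7$, the first term of \eqref{der} is below $0.60$ and the second exceeds $0.66$.
\end{proof}

\section{Concluding Remarks}\label{sec6}

When the Weibull shape depends on stress, the links decide whether a large, correctly specified experiment can have more than one likelihood maximum. With linear log scale and linear reciprocal shape, any root of the score equations is the ML estimator with high probability. With any other pair of links, a false maximum can persist however many units are tested. This confirms the concern of \citet{konar} about starting values for their model, and shows that the usual log-linear model shares it. The false maxima constructed here are not global. They fall below the sum of the level-wise maximized log-likelihoods by an amount of order $n_+$, so the level-wise fits provide a check on a full ML fit.

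Two questions remain open. Theorem \ref{thm2} covers every design with more than three levels except a triangle with one interior point. Also, we have not determined which links are free of false maxima on all designs when only complete samples are allowed; Theorem \ref{thm4} shows that $B^{-1}(\sigma)$ must stay bounded as $\sigma\downarrow0$.

\begin{thebibliography}{99}
\bibitem[Andersen et~al.(1993)]{andersen} Andersen, P.~K., Borgan, \O., Gill, R.~D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Balakrishnan and Aggarwala(2000)]{bala} Balakrishnan, N. and Aggarwala, R. (2000). \emph{Progressive Censoring: Theory, Methods, and Applications}. Birkh\"auser.
\bibitem[Burke and MacKenzie(2017)]{burke} Burke, K. and MacKenzie, G. (2017). Multi-parameter regression survival modeling: An alternative to proportional hazards. \emph{Biometrics}, 73:678--686.
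\bibitem[Burridge(1981)]{burridge} Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. \emph{Journal of the Royal Statistical Society, Series B}, 43:41--45.
\bibitem[Drton(2008)]{drton} Drton, M. (2008). Multiple solutions to the likelihood equations in the Behrens--Fisher problem. \emph{Statistics and Probability Letters}, 78:3288--3293.
\bibitem[Drton and Richardson(2004)]{drtonrich} Drton, M. and Richardson, T.~S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika}, 91:383--392.
\bibitem[Erd\H{o}s and Szekeres(1935)]{erdos} Erd\H{o}s, P. and Szekeres, G. (1935). A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2:463--470.
\bibitem[Glaser(1984)]{glaser} Glaser, R.~E. (1984). Estimation for a Weibull accelerated life testing model. \emph{Naval Research Logistics Quarterly}, 31:559--570.
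\bibitem[Jin et~al.(2016)]{jin} Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.~J., and Jordan, M.~I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. \emph{Advances in Neural Information Processing Systems}, 29.
\bibitem[Koenker and Bassett(1982)]{koenker} Koenker, R. and Bassett, G. (1982). Robust tests for heteroscedasticity based on regression quantiles. \emph{Econometrica}, 50:43--61.
\bibitem[Konar et~al.(2026)]{konar} Konar, R., Jat, R., Joshi, N., and Sengupta, R.~N. (2026). Likelihood-based regression for Weibull accelerated life testing model under censored data. arXiv:2601.06890.
\bibitem[Kundu and Joarder(2006)]{kundu} Kundu, D. and Joarder, A. (2006). Analysis of Type-II progressively hybrid censored data. \emph{Computational Statistics and Data Analysis}, 50:2509--2528.
\bibitem[Meeter and Meeker(1994)]{meeter} Meeter, C.~A. and Meeker, W.~Q. (1994). Optimum accelerated life tests with a nonconstant scale parameter. \emph{Technometrics}, 36:71--83.
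\bibitem[Mei et~al.(2018)]{mei} Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46:2747--2774.
\bibitem[Ng et~al.(2009)]{ng} Ng, H.~K.~T., Kundu, D., and Chan, P.~S. (2009). Statistical analysis of exponential lifetimes under an adaptive Type-II progressive censoring scheme. \emph{Naval Research Logistics}, 56:687--698.
\bibitem[Pratt(1981)]{pratt} Pratt, J.~W. (1981). Concavity of the log likelihood. \emph{Journal of the American Statistical Association}, 76:103--106.
\bibitem[Spady and Stouli(2018)]{spady} Spady, R. and Stouli, S. (2018). Simultaneous mean-variance regression. arXiv:1804.01631.
\bibitem[Sundberg(2010)]{sundberg} Sundberg, R. (2010). Flat and multimodal likelihoods and model lack of fit in curved exponential families. \emph{Scandinavian Journal of Statistics}, 37:632--643.
\end{thebibliography}

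\end{document}
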